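# Colorful Graphlets: Optimal Concentration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Color coding estimates graphlet counts from the graphlets that a random coloring makes colorful. Bressan, Chierichetti, Kumar, Leucci and Panconesi proved that, for a family of $s$ out of $g$ graphlets on $k$ nodes, a relative error $\epsilon$ has probability $\exp(-\Omega_k(\epsilon^2s^{1-1/k}/g^{1-2/k}))$. We improve $\epsilon^2$ to $\epsilon^{2-2/k}$, which is optimal, and show that the best constant in the exponent is $2^{-\Theta(k)}$. More generally, we determine the worst-case exponent as a joint function of $\epsilon$, $s$, $g$, the maximum degree, the degeneracy and the number of colorings. On graphs of bounded degeneracy the gain is polynomial even for constant $\epsilon$. The result also corrects a later degree-based bound, which fails on cliques. Behind these bounds is a statement about each individual graph: up to factors depending only on $k$, the error of color coding has the same $L_q$ norms as one explicit quadratic form in random signs.

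## 1. INTRODUCTION

The frequencies of small connected induced subgraphs, or *graphlets*, are a standard summary of the local structure of a network. On large graphs they have to be estimated, and one of the most scalable ways to do so is color coding [1, 6, 8, 9]. Each node receives one of $k$ colors at random. A dynamic program then allows one to sample the *colorful* $k$-node graphlets, those in which no color is repeated.

This method has two sources of error. The sampling error is reduced by drawing more samples. The error of the coloring is reduced only by running the expensive dynamic program again. It therefore matters how well the colorful graphlets of one coloring represent all graphlets.

The main theorem of Bressan, Chierichetti, Kumar, Leucci and Panconesi [6, Theorem 3] addresses this question. Suppose the graph has $g$ graphlets on $k$ nodes, and let $Z$ count the colorful ones in a family of size $s$. Then
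$$\Pr\big[\,|Z-\mathbb E Z|>\epsilon\,\mathbb E Z\,\big]\le \exp\big(-\Omega_k(\epsilon^2 s^{1-1/k}/g^{1-2/k})\big).\tag{1}$$
They show that (1) is tight for $s=g$ and constant $\epsilon$, using a large clique. This leaves open what happens for small errors, what happens on sparse graphs, and how the bound depends on $k$. Later work [8, 9] states the larger exponent $\Omega_k(\epsilon^2s/\Delta^{k-2})$ for maximum degree $\Delta$, but we will see that this does not hold in general.

**Our contributions.** Our first contribution is the optimal form of (1). The factor $\epsilon^2$ becomes $\epsilon^{2-2/k}$, so the guaranteed relative error on frequent graphlets drops from order $g^{-1/(2k)}$ to order $g^{-1/(2k-2)}$. This is a special case of a bound that also involves the maximum degree, the degeneracy and the number of colorings. For instance, when $s=g$ and the degeneracy is bounded, the exponent rises from $\epsilon^2g^{1/k}$ to $\epsilon^2g^{1/(k-1)}$, however large the degrees are. For each fixed $k$ we give a lower bound that matches in all six parameters simultaneously. The constant in our upper bound is singly exponential in $k$, and we show that this is unavoidable.

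Our second contribution goes beyond the worst case. For every graph and every family, we determine all the norms $\|Z-\mathbb EZ\|_q$, $q\ge2$, within a factor $2^{O(k)}$. They depend only on how many members of the family contain each pair of nodes.

## 2. PRELIMINARIES

Throughout, $G=(V,E)$ is a connected simple graph on $n\ge k\ge3$ nodes, with $V=[n]$ and maximum degree $\Delta$. Its *degeneracy* $\kappa$ is the least integer such that every subgraph has a node of degree at most $\kappa$. Removing such nodes one at a time orients $G$ with all out-degrees at most $\kappa$. The constants in $O(\cdot)$ are absolute, while those in $O_k,\Omega_k,\Theta_k$ depend only on $k$. We write $x\lesssim y$ for $x\le2^{O(k)}y$, and we set
$$\beta=\frac{k-2}{k-1}.$$

**Graphlets.** We identify a $k$-graphlet with its set of nodes. Let $\mathcal V_k(G)$ be the set of $k$-graphlets and $g=|\mathcal V_k(G)|$. Let $g(u)$ count those that contain $u$, and $g(u,v)$ those that contain both $u$ and $v$.

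We fix a nonempty family $\mathcal S\subseteq\mathcal V_k(G)$ of size $s$. Its *codegree matrix* $W$ has zero diagonal, and for $u\ne v$ the entry $W_{uv}$ counts the members of $\mathcal S$ containing both $u$ and $v$. The entries of $W$ sum to $k(k-1)s$.

**Colorings.** The colors $X_1,\dots,X_n$ are independent and uniform in $[k]$. The number of colorful members of $\mathcal S$ is $Z$. Its mean is $\mu=p_ks$, where $p_k=k!/k^k\ge e^{-k}$. We write $\bar Z$ for the average of $Z$ over $\lambda\ge1$ independent colorings.

**Signs.** The vectors $\xi,\eta$ are independent and uniform in $\{-1,1\}^n$. For a random variable $Y$ we let $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms. We use Bonami's inequality [4]: every form $Q=\sum_{u<v}a_{uv}\xi_u\xi_v$ satisfies
$$\|Q\|_{q'}\le\frac{q'-1}{q-1}\,\|Q\|_q\qquad(1<q\le q').\tag{2}$$

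## 3. CONCENTRATION OF COLORFUL GRAPHLETS

For $\epsilon>0$ define
$$\rho=\frac{\epsilon^2s}{g^{\beta}},\qquad \sigma=\frac{\epsilon^2s}{\Delta^{k-2}},$$
$$\Psi=\max\left\{\frac{\rho}{1+\min\{\rho^{1/k},\,\kappa^{1/(k-1)}\}},\ \ \frac{\sigma}{1+\min\{\sqrt\sigma,\ \epsilon\sqrt{\kappa\Delta},\ \kappa\}}\right\}.$$
The main theorem bounds the error of color coding in terms of $\Psi$.

**THEOREM 1.** *There is an absolute constant $C>0$ such that, for all $k$, $G$, $\mathcal S$, $\lambda$ and $\epsilon>0$,*
$$\Pr\big[\,|\bar Z-\mu|>\epsilon\mu\,\big]\le2\exp\big(-2^{-Ck}\lambda\Psi\big).$$

We prove Theorem 1 in Section 5, and first discuss what it implies. If we ignore $\Delta$ and $\kappa$, we get the direct improvement of (1).

**COROLLARY 2.** *With $c_k=2^{-Ck-1}$, for every $\epsilon>0$,*
$$\Pr\big[\,|Z-\mu|>\epsilon\mu\,\big]\le2\exp\big(-c_k\,\epsilon^{2-2/k}\,s^{1-1/k}/g^{1-2/k}\big).$$

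PROOF. The exponent equals $c_k\rho^{1-1/k}$. If $\rho\ge1$, then $\Psi\ge\rho^{1-1/k}/2$. If $\rho<1$, the right-hand side exceeds $1$. □

Theorem 1 also gives the exponents $2^{-O(k)}\lambda\rho/\kappa^{1/(k-1)}$ and $2^{-O(k)}\lambda\sigma/\kappa$, which are the useful ones on sparse graphs. The next theorem, proved in Section 6, shows that $\Psi$ cannot be improved.

**THEOREM 3.** *Let $k\ge3$, $\lambda\ge1$ and $0<\epsilon<1$. Let $\kappa,\Delta,s,g$ be real numbers with*
$$1\le\kappa\le\Delta,\qquad \Delta^{k-2}\le s\le g,\qquad \max\{\Delta^{k-1},\kappa^k\}\le g.$$
*There is a connected graph with degeneracy $\Theta_k(\kappa)$, maximum degree $\Theta_k(\Delta)$ and $\Theta_k(g)$ graphlets, and a family $\mathcal S$ of $\Theta_k(s)$ of them, such that*
$$\Pr\big[\,|\bar Z-\mu|>\epsilon\mu\,\big]\ge\exp\big(-O_k(1+\lambda\Psi)\big).$$
*If $s=g$ and $\epsilon$ is below a positive constant depending only on $k$, one can take $\mathcal S=\mathcal V_k(G)$.*

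Every graph satisfies the last condition up to factors depending on $k$. To see this, count the stars at a node of maximum degree, and the stars in a subgraph of minimum degree $\kappa$. Thus the only real restriction is $s\ge\Delta^{k-2}$. Below this order of magnitude all members of $\mathcal S$ may share two nodes, and then $Z=0$ with probability at least $1/k$, as in [6, Theorem 6].

Taking $\Delta=g^{1/(k-1)}$, $\kappa=g^{1/k}$ and $\lambda=1$ shows that Corollary 2 is optimal. Indeed, for these values $\sigma=\rho\le\epsilon^2\Delta$. When $\rho\ge1$, each of $\kappa^{1/(k-1)}$, $\sqrt\sigma$, $\epsilon\sqrt{\kappa\Delta}$ and $\kappa$ is then at least $\rho^{1/k}$, so $\Psi\le\rho^{1-1/k}$.

The exponential dependence on $k$ is necessary too.

**THEOREM 4.** *Any constant $c_k$ for which the bound of Corollary 2 always holds satisfies $c_k\le40k\ln(2k)\,2^{-k}$.*

PROOF. Take two adjacent nodes with $d=2^k$ leaves each, and let $\mathcal S$ consist of the graphlets containing both nodes. Then $s=\binom{2d}{k-2}\ge2^{k-2}\binom d{k-2}$. The other graphlets number $2\binom d{k-1}\le\frac{2d}{k-1}\binom d{k-2}\le4s$, so $g\le5s$. Also $g\ge(d/k)^{k-1}$, so $g^{1/k}\ge2^{k-1}/k$.

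For $\epsilon=1/2$ the bound is therefore at most $2\exp(-c_k2^k/(40k))$. On the other hand, $Z=0$ whenever the two nodes get the same color, which has probability $1/k$. □

Theorem 3 of [8] and Theorem 3 of [9] state the bound $2\exp(-\Omega_k(\sigma))$ when $\mathcal S$ is the set of copies of one pattern.

**OBSERVATION 5.** *The bound $2\exp(-\Omega_k(\sigma))$ fails for the $k$-cliques of $K_n$, with $\epsilon=1/2$ and $n$ large.*

PROOF. Here $\sigma=\Theta_k(n^2)$. However, with probability $k^{1-n}$ all nodes get the same color, and then $Z=0$. □

The argument in [8, 9] uses the fact that two graphlets sharing at most one node are colorful independently. This is only pairwise independence, whereas the inequality applied there needs mutual independence. Theorem 1 recovers the exponent $\Omega_k(\sigma)$ when $\kappa=O(1)$ or $\epsilon=O(1/\sqrt{\kappa\Delta})$, and gives the correct worst-case replacement otherwise.

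For the whole graphlet distribution we obtain the following strengthening of [6, Corollary 7]. The error now shrinks with the frequency of the pattern.

**COROLLARY 6.** *Let $\pi_H$ and $\hat\pi_H$ be the fractions of copies of $H$ among all graphlets and among the colorful ones. For $0<\epsilon\le1/2$, with probability at least $1-2\exp(-c_kk^{-2}\epsilon^{2-2/k}g^{1/k})$, all patterns $H$ satisfy*
$$|\hat\pi_H-\pi_H|\le4\epsilon\sqrt{\pi_H}.$$

PROOF. Apply Corollary 2 to $\mathcal V_k(G)$ with error $\epsilon$, and to the copies of each occurring $H$ with error $\epsilon/\sqrt{\pi_H}$. Each application has exponent $x=c_k\epsilon^{2-2/k}g^{1/k}$. The total failure probability is at most $\min\{1,2^{k^2}e^{-x}\}\le2e^{-x/k^2}$. If nothing fails, then $|\hat\pi_H-\pi_H|\le(\epsilon\sqrt{\pi_H}+\epsilon\pi_H)/(1-\epsilon)\le4\epsilon\sqrt{\pi_H}$. □

## 4. COLORINGS VIA RANDOM SIGNS

In this section the graph plays no role, and $\mathcal S$ may be any nonempty family of $k$-subsets of $[n]$. Each term of $Z$ depends on $k$ colors. Nevertheless, the fluctuations of $Z$ are those of the quadratic form
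$$Q=\sum_{u<v}W_{uv}\,\xi_u\xi_v .$$

**THEOREM 7.** *For every real $q\ge2$,*
$$\frac{p_k}{\binom k2}\,\|Q\|_q\ \le\ \|Z-\mu\|_q\ \le\ 87\,\|Q\|_q.\tag{3}$$
*Moreover,*
$$\Pr\big[\,|Z-\mu|>240\|Q\|_q\big]\le e^{-q},\qquad \Pr\Big[\,|Z-\mu|>\frac{p_k}{k^2}\|Q\|_q\Big]\ge e^{-O(kq)}.\tag{4}$$

### 4.1 Exponential moments

For a real matrix $M$ let $\Lambda_M(\tau)=\ln\mathbb E\exp(\tau\,\xi^{\mathsf T}M\eta)$. This quantity is even in $\tau$, invariant under transposing $M$, and convex in $M$ by Hölder's inequality. We need three more standard properties.

**LEMMA 8.**

*(i) If $|B_{uv}|\le M_{uv}$ for all $u,v$, then $\Lambda_B\le\Lambda_M$.*

*(ii) If $M$ is nonnegative with row sums at most $R$, then $\Lambda_M(\tau)\le\frac12\tau^2R\sum_{u,v}M_{uv}$.*

*(iii) If $|\tau|\,\|B\|_{\rm op}\le1/2$, then $\Lambda_B(\tau)\le\tau^2\|B\|_F^2$.*

PROOF. (i) The odd moments of $\xi^{\mathsf T}B\eta$ vanish. The even ones are polynomials in the entries of $B$ with nonnegative coefficients.

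(ii) Condition on $\eta$ and use $\cosh x\le e^{x^2/2}$. This gives $\Lambda_M(\tau)\le\frac12\tau^2\sum_u(\sum_vM_{uv})^2$.

(iii) By the same inequality, replacing first $\xi$ and then $\eta$ by standard Gaussian vectors cannot decrease the expectation. By rotation invariance, the Gaussian expectation is $\prod_i(1-\tau^2b_i^2)^{-1/2}$, where the $b_i$ are the singular values of $B$. Finally, $-\frac12\ln(1-x)\le x$ on $[0,1/4]$. □

Let $W^+$ be the part of $W$ above the diagonal. The next lemma is the key comparison, and its constants do not depend on $k$.

**LEMMA 9.** *For every real $\tau$, $\ \ln\mathbb Ee^{\tau(Z-\mu)}\le\frac14\Lambda_{W^+}(8\tau)$.*

PROOF. We use a decoupling inequality of de la Peña [11]. If $X'$ is an independent copy of $X$, then for any real functions $\phi_i$,
$$\mathbb E\exp\Big(\sum_i\phi_i(X_{<i},X_i)\Big)\le\Big(\mathbb E\exp\Big(2\sum_i\phi_i(X_{<i},X'_i)\Big)\Big)^{1/2}.\tag{5}$$
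To verify it, let $m_i=\mathbb E[e^{2\phi_i}\mid X_{<i}]$. Then $\mathbb E\prod_i(e^{2\phi_i}/m_i)=1$, so by Cauchy–Schwarz $\mathbb E\prod_ie^{\phi_i}\le(\mathbb E\prod_im_i)^{1/2}$. This is (5).

*A double martingale expansion.* For $0\le u<v$ let
$$F_{uv}=\mathbb E[Z\mid X_{\le u},X_v]-\mathbb E[Z\mid X_{\le u}].$$
Then $Z-\mu=\sum_vF_{v-1,v}$. Also $F_{0v}=0$, because $Z$ is invariant under permuting the colors. For $1\le u<v$ define
$$h_{uv}(x,y)=\mathbb E[Z\mid X_{<u},\,X_u=x,\,X_v=y],$$
$$D_{uv}(x,y)=h_{uv}(x,y)-h_{uv}(x,\cdot)-h_{uv}(\cdot,y)+h_{uv}(\cdot,\cdot),$$
where a dot denotes averaging over $[k]$. Both functions depend implicitly on $X_{<u}$, and on no other color. Since $F_{uv}-F_{u-1,v}=D_{uv}(X_u,X_v)$, telescoping gives
$$Z-\mu=\sum_{u<v}D_{uv}(X_u,X_v).$$

*Decoupling twice.* Group the terms by $v$ and apply (5). This replaces each second argument $X_v$ by $X'_v$. Now condition on $X'$ and group the terms by $u$. The $u$-th group is a function of $X_{\le u}$, so (5) applies again, with a new copy $X''$. By concavity of the square root,
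$$\mathbb Ee^{\tau(Z-\mu)}\le\Big(\mathbb E\exp\Big(4\tau\sum_{u<v}D_{uv}(X''_u,X'_v)\Big)\Big)^{1/4}.\tag{6}$$

*Symmetrization.* Condition on $X$, which fixes all the functions $h_{uv}$. Take two further independent copies $Y',Y''$ of $X$, and for $u<v$ set
$$J_{uv}=h_{uv}(X''_u,X'_v)-h_{uv}(X''_u,Y'_v)-h_{uv}(Y''_u,X'_v)+h_{uv}(Y''_u,Y'_v).$$
Averaging $J_{uv}$ over $Y',Y''$ gives $D_{uv}(X''_u,X'_v)$. By Jensen's inequality we may therefore replace the latter by $J_{uv}$ in (6).

A member of $\mathcal S$ that misses $u$ or $v$ contributes $0$ to $J_{uv}$. Any other member contributes at most $2$ in absolute value. Hence $|J_{uv}|\le2W_{uv}$.

Exchanging $X''_u$ with $Y''_u$ negates row $u$ of $J$, and exchanging $X'_v$ with $Y'_v$ negates column $v$. So $\sum_{u<v}J_{uv}$ has the same law as $\sum_{u<v}\xi_uJ_{uv}\eta_v$. Conditioning on $J$ and using Lemma 8(i), the expectation on the right of (6) is at most $\exp\Lambda_{W^+}(8\tau)$. □

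### 4.2 Proof of Theorem 7

For the lower bound in (3), we generate the coloring from $\xi$. Given $\xi$, color the nodes independently. Node $u$ gets color $1$ with probability $(1+\xi_u)/k$, color $2$ with probability $(1-\xi_u)/k$, and each other color with probability $1/k$. Unconditionally, the colors are independent and uniform. For a $k$-set $A$, summing over the nodes $u,v$ that receive colors $1,2$ gives
$$\Pr[A\text{ is colorful}\mid\xi]=\frac{(k-2)!}{k^k}\sum_{\substack{u,v\in A\\u\ne v}}(1+\xi_u)(1-\xi_v)=p_k-\frac{p_k}{\binom k2}\sum_{\substack{u,v\in A\\u<v}}\xi_u\xi_v.$$
Hence $\mathbb E[Z-\mu\mid\xi]=-p_kQ/\binom k2$, and Jensen's inequality gives the lower bound.

For the upper bound, note that each even moment of $\xi^{\mathsf T}W^+\eta$ is at most the corresponding moment of $Q$. Indeed, the coefficients are nonnegative, and a monomial of mean $1$ still has mean $1$ after setting $\eta=\xi$. Thus $\Lambda_{W^+}(\tau)\le\ln\mathbb Ee^{\tau|Q|}$ for $\tau>0$.

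Take $\tau=q/(4e\|Q\|_q)$. For $j>q$, inequality (2) gives $\|Q\|_j\le(2j/q)\|Q\|_q$. Therefore
$$\mathbb Ee^{\tau|Q|}\le\sum_{j\le q}\frac{(q/4e)^j}{j!}+\sum_{j>q}\frac{(j/2e)^j}{j!}\le e^{q/4e}+\frac14\le e^q.$$
By Lemma 9, $\mathbb Ee^{\tau|Z-\mu|/8}\le2e^{q/4}\le e^q$. Since $x^q\le(q/e)^qe^x$ for $x\ge0$, we get $\|Z-\mu\|_q\le8q/\tau=32e\|Q\|_q$. This proves (3).

The first part of (4) is Markov's inequality. For the second, the Paley–Zygmund inequality applied to $|Z-\mu|^q$ gives
$$\Pr\Big[\,|Z-\mu|>\tfrac12\|Z-\mu\|_q\Big]\ge\frac12\left(\frac{\|Z-\mu\|_q}{\|Z-\mu\|_{2q}}\right)^{2q}.$$
By (2), $\|Q\|_{2q}\le3\|Q\|_q$. So by (3) the ratio is at least $p_k/(261\binom k2)=e^{-O(k)}$, and the threshold is at least $p_k\|Q\|_q/k^2$. □

## 5. AN UPPER BOUND ON THE ERROR

The plan is to split $W$ into a part with small row sums and a part with small norms, and to apply Lemmas 8 and 9. This requires bounds on the codegrees of graphlets.

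### 5.1 Graphlets through a pair of nodes

Let $f_a(u)$ be the number of connected sets of $a+1$ nodes that contain $u$. The first bound below is classical. The second, with an unspecified constant depending on $k$, follows from the proof of [6, Lemma 9]. We give a different proof, which yields a singly exponential constant.

**LEMMA 10.** *Let $m=k-1$. For $0\le a\le m$,*
$$f_a(u)\le(e\Delta)^a\qquad\text{and}\qquad f_a(u)\le8^m\,g(u)^{a/m}.$$

PROOF. The case $a=0$ is trivial, so let $a\ge1$. Explore a connected set by breadth-first search from $u$. The set is determined by which $a$ positions, in the adjacency lists of the first $a$ visited nodes, discover a new node. So $f_a(u)\le\binom{a\Delta}a\le(e\Delta)^a$.

For the second bound, call $P\subseteq V\setminus\{u\}$ *good* if $P\cup\{u\}$ is connected. Unions of good sets are good. Since $G$ is connected, every good set of size at most $m$ lies in one of the $g(u)$ good sets of size $m$.

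Order a good set by repeatedly taking its smallest remaining node that is adjacent to $u$ or to an earlier node. Every prefix is good, and the same rule applied to a prefix reproduces its order.

Let $P$ be a uniform good set of size $a$, and let $P_j$ be the set of its first $j$ nodes. Then $P_j$ determines $P_i$ for $i\le j$. Write $\mathrm{Ent}$ for Shannon entropy and set $h_j=\mathrm{Ent}(P_j)-\mathrm{Ent}(P_{j-1})$. We have
$$\mathrm{Ent}(P_j\mid P_i)=h_{i+1}+\dots+h_j,\qquad h_1+\dots+h_a=\ln f_a(u).$$

Write $m=ta+b$ with $t\ge1$ and $0\le b<a$. By averaging, some cyclic interval of $b$ indices in $[a]$ has $h$-sum at least $(b/a)\ln f_a(u)$. Write it as a disjoint union $\{i+1,\dots,j\}\cup\{1,\dots,j'\}$, where either part may be empty.

Take independent copies $P^1,\dots,P^t$ of $P$. Given these, draw $P'$ from the law of $P_j$ conditioned on $P_i=P^1_i$. Let $P''$ be an independent copy of $P_{j'}$. By the chain rule, the tuple
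$$(P^1,\dots,P^t,\ P'\setminus P^1_i,\ P'')$$
has entropy
$$t\ln f_a(u)+\mathrm{Ent}(P_j\mid P_i)+\mathrm{Ent}(P_{j'})\ge\frac ma\ln f_a(u).$$
The union of its entries is good and has at most $ta+b=m$ nodes. So the tuple takes at most $g(u)\binom ma^t4^m$ values. It follows that $f_a(u)^{m/a}\le g(u)\binom ma^t4^m$. As $ta\le m$, we get $f_a(u)\le\binom ma4^ag(u)^{a/m}\le8^mg(u)^{a/m}$. □

As in [6], number the nodes so that $g(1)\ge g(2)\ge\cdots$. Then $g(i)\le kg/i$. Put
$$\delta_i=\min\{\Delta,\ (g/i)^{1/(k-1)}\}.$$
Lemma 10 gives
$$f_a(u)\lesssim\delta_i^{\,a}\qquad(u\ge i,\ \ 0\le a\le k-1).\tag{7}$$
Comparison with an integral gives
$$\sum_{i\le\ell}\delta_i^{k-2}\le\sum_{i\le\ell}(g/i)^\beta\le(k-1)\,\ell^{1/(k-1)}g^\beta.\tag{8}$$

**LEMMA 11.**

*(i) If $u<v$, then $W_{uv}\le g(u,v)\lesssim\delta_u^{k-2}$.*

*(ii) For each integer $\ell\ge0$ there is a nonnegative matrix $M$ with $W=M+M^{\mathsf T}$ whose row sums are*
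$$\lesssim\ \sum_{i\le\ell}\delta_i^{k-2}+\kappa\,\delta_{\ell+1}^{k-2}.$$

PROOF. (i) Take a spanning tree of a graphlet containing $u$ and $v$, and delete an edge of the path between them. This splits the graphlet into a connected set containing $u$ and one containing $v$. Hence $g(u,v)\le\sum_{a=0}^{k-2}f_a(u)f_{k-2-a}(v)$, and (7) applies.

(ii) Orient $G$ with out-degrees at most $\kappa$. For each $A\in\mathcal S$ and each pair $\{u,v\}\subseteq A$, we charge one unit to one node of the pair. Let $M_{uv}$ be the total charged to $u$ from the pair $\{u,v\}$. Then $W=M+M^{\mathsf T}$, and a row sum is the total charge of a node.

If $\min A\le\ell$, charge the larger node of the pair. A node $u$ is then charged only by graphlets that contain both $u$ and some $i<u$ with $i\le\ell$. By (i), their number is $\lesssim\sum_{i\le\ell}\delta_i^{k-2}$.

If $\min A>\ell$, delete an edge $x\to y$ of the path between $u$ and $v$ in a spanning tree of $A$. Charge the node of the pair that lies on the side of $x$. If $u$ is charged, then $A$ is the disjoint union of a connected set $A_1\ni u$ and a connected set containing an out-neighbor $y>\ell$ of a node of $A_1$. Given $A_1$, there are at most $k\kappa$ choices of $y$. By (7), the number of such $A$ is at most
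$$\sum_{a=0}^{k-2}f_a(u)\cdot k\kappa\cdot\max_{y>\ell}f_{k-2-a}(y)\lesssim\kappa\,\delta_{\ell+1}^{k-2}.$$

In both cases a graphlet charges a given node at most $k-1$ times. □

### 5.2 Proof of Theorem 1

We first turn any splitting of $W$ into a tail bound. A fraction with denominator $0$ is read as $+\infty$.

**LEMMA 12.** *Let $W=M+M^{\mathsf T}+B$, where $M$ and $B$ are nonnegative and $M$ has row sums at most $R$. Then*
$$\Pr\big[\,|\bar Z-\mu|>\epsilon\mu\,\big]\le2\exp\big(-2^{-O(k)}\lambda\Phi\big),\qquad\Phi=\min\Big\{\frac{\epsilon^2s}R,\ \frac{\epsilon^2s^2}{\|B\|_F^2},\ \frac{\epsilon s}{\|B\|_{\rm op}}\Big\}.$$

PROOF. Let $\nu=k^2sR+\|B\|_F^2$. For $|\tau|\le1/(48\|B\|_{\rm op})$, Lemmas 8 and 9 and convexity give
$$\ln\mathbb Ee^{\tau(Z-\mu)}\le\tfrac14\Lambda_W(8\tau)\le\tfrac1{12}\big(2\Lambda_M(24\tau)+\Lambda_B(24\tau)\big)\le48\tau^2\nu.$$
The $\lambda$ colorings are independent, so for such $\tau>0$ Markov's inequality bounds the probability by $2\exp(\lambda(48\tau^2\nu-\tau\epsilon\mu))$. Choose
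$$\tau=\min\Big\{\frac{\epsilon\mu}{96\nu},\ \frac1{48\|B\|_{\rm op}}\Big\}.$$
The bound is then at most $2\exp(-\lambda\tau\epsilon\mu/2)$. The claim follows from $\mu\ge e^{-k}s$. □

We apply Lemma 12 to four splittings.

*First splitting.* Let $\ell=\lceil\rho^{1-1/k}\rceil$. Set $M_{vu}=W_{uv}$ if $u<v$ and $u\le\ell$, and $M_{vu}=0$ otherwise. Then $B$ is the restriction of $W$ to the nodes larger than $\ell$. By Lemma 11(i) and (8),
$$R\lesssim\ell^{1/(k-1)}g^\beta\le(1+\rho^{1/k})\,g^\beta.$$
The entries of $B$ are $\lesssim(g/\ell)^\beta$ and sum to at most $k^2s$. So $\|B\|_{\rm op}^2\le\|B\|_F^2\lesssim s(g/\ell)^\beta$. As $\ell^\beta\ge\max\{1,\rho^{1-2/k}\}$,
$$\Phi\gtrsim\min\Big\{\frac\rho{1+\rho^{1/k}},\ \rho\ell^\beta,\ \sqrt{\rho\ell^\beta}\Big\}=\frac\rho{1+\rho^{1/k}}.$$

*Second splitting.* Take $B=0$ and use Lemma 11(ii) with $\ell=\kappa$. By (8), $R\lesssim\kappa^{1/(k-1)}g^\beta+\kappa(g/\kappa)^\beta=2\kappa^{1/(k-1)}g^\beta$. Hence $\Phi\gtrsim\rho/\kappa^{1/(k-1)}$.

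*Third splitting.* Take $B=0$ and use Lemma 11(ii) with $\ell=0$. Call the resulting matrix $M_0$. Then $R\lesssim\kappa\Delta^{k-2}$, so $\Phi\gtrsim\sigma/\kappa$.

*Fourth splitting.* Take $M=0$ and $B=W$. By Lemma 11(i), $\|W\|_{\rm op}^2\le\|W\|_F^2\lesssim s\Delta^{k-2}$.

The matrix $M_0$ gives a second bound on the operator norm. Its column $v$ sums to at most $(k-1)g(v)\lesssim\Delta^{k-1}$. The squared operator norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Thus $\|W\|_{\rm op}\le2\|M_0\|_{\rm op}\lesssim\sqrt{\kappa\Delta}\,\Delta^{k-2}$, and
$$\Phi\gtrsim\min\Big\{\sigma,\ \frac\sigma{\min\{\sqrt\sigma,\,\epsilon\sqrt{\kappa\Delta}\}}\Big\}\ge\frac\sigma{1+\min\{\sqrt\sigma,\,\epsilon\sqrt{\kappa\Delta}\}}.$$

The largest of these four lower bounds is at least $\Psi$. □

## 6. LOWER BOUNDS ON THE ERROR

One construction, with different choices of parameters, matches all the regimes of Theorem 1.

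### 6.1 Hubs and spokes

**DEFINITION 13.** Let $1\le a\le b\le d$ and $N\ge1$ be integers. A *block* is a complete bipartite graph between $a$ *hubs* and $b$ *spokes*, with $d+k$ further leaves attached to each hub. Take $N$ disjoint blocks. Let $\mathcal S$ consist of the graphlets formed by a hub, a spoke of its block, and $k-2$ of the leaves attached to that hub.

Each hub–spoke pair in a block has codegree $w=\binom{d+k}{k-2}$, and $|\mathcal S|=Nabw$.

**LEMMA 14.** *For this family and $0<\epsilon<1$,*
$$\Pr\big[\,|\bar Z-\mu|>\epsilon\mu\,\big]\ge\exp\Big(-O_k\big(\lambda N(1+\epsilon^2b+\epsilon\sqrt{ab})\big)\Big).\tag{9}$$
*If $a=1$, then also*
$$\Pr\big[\,|\bar Z-\mu|>\epsilon\mu\,\big]\ge\exp\big(-O_k(1+\lambda N\epsilon^2b)\big).\tag{10}$$

PROOF. Let $L=\lambda N$ and $\gamma=e^3k^2\epsilon$. We view the $\lambda$ colorings as one coloring of $L$ disjoint blocks.

Suppose $\gamma>1$. With probability at least $k^{-2Lb}$, all hubs and spokes get color $1$, and then $\bar Z=0$. Since $b\le\gamma^2b=O_k(\epsilon^2b)$, both claims follow.

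Now let $\gamma\le1$. Let $U_j$ and $U'_j$ be the sums of the signs of the hubs and of the spokes of block $j$, and let $T=\sum_{j\le L}U_jU'_j$. Let $Q$ be the quadratic form of all $L$ blocks. Its even moments are nondecreasing in its nonnegative coefficients, so $\|Q\|_q\ge w\|T\|_q$ for even $q$. By (4), the probability in question is at least $e^{-O(kq)}$ for any even $q\ge2$ such that
$$\|T\|_q\ge k^2\epsilon\,Lab=e^{-3}\gamma\,Lab.\tag{11}$$

A sum $U$ of $m$ independent signs satisfies, for even $r\ge2$,
$$\|U\|_r\ge e^{-1}\sqrt{m\min\{m,r\}}.\tag{12}$$
For $r\le2m$, the terms of $U^r$ in which $r/2$ signs appear twice each contribute $\binom m{r/2}r!\,2^{-r/2}\ge(mr)^{r/2}e^{-r}$ to the mean. Larger $r$ follow by monotonicity of the norms.

If $a=1$, then $T$ is distributed as a sum of $Lb$ independent signs. By (12), the least even $q\ge\gamma^2Lb$ satisfies (11). This proves (10).

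In general, let $r$ be the least even integer with $r\ge\gamma^2b+\gamma\sqrt{ab}$, and let $q=rL$. All terms in the multinomial expansion of $\mathbb ET^q$ are nonnegative. Keep the one in which every block has exponent $r$. Its coefficient is $q!/(r!)^L\ge(L/e)^q$, so
$$\|T\|_q\ge\frac Le\,\|U_1\|_r\|U'_1\|_r\ge e^{-3}L\sqrt{ab\,\min\{a,r\}\min\{b,r\}}.$$
The product of the two minima is one of $ab$, $ar$ and $r^2$. Each of these is at least $\gamma^2ab$. So (11) holds, which proves (9). □

### 6.2 Proof of Theorem 3

We choose real numbers $1\le a\le b\le d\le\Delta$ and $N\ge1$ with
$$a\le\kappa,\qquad Nabd^{k-2}=s,\qquad Nad^{k-1}\le g,\tag{13}$$
for which an exponent of Lemma 14 is $O_k(1+\lambda\Psi)$. Rounding them up preserves their order and changes each by a factor of at most $2$. There are three cases.

*Case 1: $\min\{\sqrt\sigma,\epsilon\sqrt{\kappa\Delta}\}\le1$.* Here $\Psi\ge\sigma/2$. Take $a=1$, $d=\Delta$, $b=\min\{\Delta,s/\Delta^{k-2}\}$ and $N=s/(b\Delta^{k-2})$. Then $Nd^{k-1}=\max\{s,\Delta^{k-1}\}\le g$, so (13) holds. Since $N\epsilon^2b=\sigma$, the bound (10) suffices.

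In the remaining cases $\sigma>1$ and $\epsilon\sqrt{\kappa\Delta}>1$. We will have $\epsilon\sqrt{ab}>1$. By (9), it is then enough to bound both $N\epsilon^2b$ and $N\epsilon\sqrt{ab}$ by $2\Psi$.

*Case 2: $s\ge\kappa\Delta^{k-1}$.* Take $a=\kappa$, $b=d=\Delta$ and $N=s/(\kappa\Delta^{k-1})$. Then (13) holds, $\epsilon\sqrt{ab}>1$, and
$$N\epsilon^2b=\frac\sigma\kappa\le2\Psi,\qquad N\epsilon\sqrt{ab}=\frac\sigma{\epsilon\sqrt{\kappa\Delta}}\le2\Psi.$$

*Case 3: $s<\kappa\Delta^{k-1}$.* Take $N=1$ and
$$a=\min\Big\{\kappa,\ \max\big\{\sqrt\sigma,\ \rho^{1-1/k},\ s/\Delta^{k-1}\big\}\Big\},\quad d=\min\big\{\Delta,(g/a)^{1/(k-1)}\big\},\quad b=\frac s{ad^{k-2}}.$$
We have $a\ge1$ and $a\ge s/\Delta^{k-1}$. So $ad^{k-1}=\min\{a\Delta^{k-1},g\}$ lies between $s$ and $g$, which gives $b\le d$ and (13). Moreover,
$$\epsilon^2b=\max\{\sigma/a,\ \rho/a^{1/(k-1)}\}.\tag{14}$$
In particular $\epsilon^2ab\ge\sigma>1$. Since $2a\ge1+\min\{\kappa,\sqrt\sigma\}$ and $2a^{1/(k-1)}\ge1+\min\{\kappa^{1/(k-1)},\rho^{1/k}\}$, we also get $\epsilon^2b\le2\Psi$.

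It remains to check that $a\le b$ and to bound $\epsilon\sqrt{ab}$. If $a\le\max\{\sqrt\sigma,\rho^{1-1/k}\}$, then (14) gives $a\le\epsilon^2b$. Thus $a\le b$ and $\epsilon\sqrt{ab}\le\epsilon^2b\le2\Psi$. Otherwise $a=s/\Delta^{k-1}$. Then $b=d=\Delta\ge a$, and $\epsilon\sqrt{ab}=\sqrt\sigma\le2\sigma/(1+\sqrt\sigma)\le2\Psi$.

*The graph.* Take the $N$ blocks, a star with $\lceil\Delta\rceil$ leaves, and a clique on $\lceil\kappa\rceil+1$ nodes. Add a path on $k(N+2)+\lceil g\rceil=\Theta_k(g)$ nodes. Join each of the $N+2$ pieces to the path by one edge, using path nodes at distance at least $k$ from one another. Blocks are joined at a hub, and the star at its center. The resulting graph is connected, with maximum degree $\Theta_k(\Delta)$. Its degeneracy is $\Theta(\kappa)$, because each block is $a$-degenerate.

The path contains $\Theta_k(g)$ graphlets. Every other graphlet meets exactly one piece, and contains a hub, the center of the star, or a node of the clique. Apply the first bound of Lemma 10 to each piece together with the path. This shows that there are $O_k(Nad^{k-1}+\Delta^{k-1}+\kappa^k)=O_k(g)$ such graphlets. Finally, $|\mathcal S|=\Theta_k(s)$ by (13). Lemma 14 now proves the first claim.

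For the last claim let $s=g$, so that $|\mathcal V_k(G)|\le C_k|\mathcal S|$ for some $C_k$ depending only on $k$. Suppose $e^3k^2C_k\epsilon\le1$. The proof of Lemma 14, with $C_k\epsilon$ in place of $\epsilon$, gives an even $q=O_k(1+\lambda\Psi)$ with
$$\|Q\|_q\ge k^2C_k\epsilon\lambda|\mathcal S|\ge k^2\epsilon\lambda|\mathcal V_k(G)|.$$
Replacing $\mathcal S$ by $\mathcal V_k(G)$ can only increase the codegrees, and hence $\|Q\|_q$. We conclude by applying (4) to $\lambda$ disjoint copies of $\mathcal V_k(G)$. □

## 7. RELATED WORK

Color coding is due to Alon, Yuster and Zwick [1]. Its use for sampling graphlets and the bound (1) come from [6] and its journal version [7]. We take three ideas from [6]: the color of a single node carries no information, the nodes should be sorted by $g(u)$, and a graphlet through two nodes can be split into two rooted pieces. The proof there applies Azuma's inequality to worst-case increments. Ours also exploits the cancellation inside each increment.

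Bressan, Leucci and Panconesi [8, 9] scaled the method to much larger graphs. Observation 5 concerns only their bound on the coloring error. A dependency graph that joins all intersecting graphlets is valid, and with Janson's inequality [15] it gives the exponent $\Omega_k(\sigma/\Delta)$. Theorem 1 improves this by a factor $\Omega_k(\Delta/\kappa)$ or more. Graphlets can also be sampled uniformly without coloring [5], which is a separate question from the one studied here.

Lemma 8(iii) is the usual route to the Hanson–Wright inequality [14]. Götze, Sambale and Sinulis [13] extended that inequality to general functions of independent variables, using norms of their second differences; see also [12]. These are the results closest to Lemma 9. The Frobenius and operator norms of $W$ alone do not give Theorem 1. For all graphlets of an $n$-node star they yield the exponent $\min\{\epsilon^2n,\epsilon\sqrt n\}$, while Theorem 1 yields $\epsilon^2n$.

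Latała [17] estimated the $L_q$ norms of quadratic forms in signs up to absolute constants. His result is not used above, but it turns Theorem 7 into a deterministic formula in $W$ and $q$. Quadratic forms also appear in limit theorems for monochromatic edges and subgraphs [2, 3], whereas Theorem 7 holds for each fixed family and every $q\ge2$.

Finally, exploiting sparsity through a node ordering is classical in subgraph counting [10]. Gluing conditionally independent copies, as in Lemma 10, is a familiar device in entropy proofs of homomorphism inequalities [16].

## 8. CONCLUSIONS

For each fixed $k$, we determined the worst-case tail exponent of color coding in terms of the accuracy, the size of the family, the number of graphlets, the maximum degree, the degeneracy and the number of colorings. On each individual graph, the error is governed by the codegree matrix.

Two questions remain. The best constant in Corollary 2 is $2^{-\Theta(k)}$, but we do not know the base of the exponential. Also, our lower bounds concern general families and the family of all graphlets. The copies of a particular pattern may be better concentrated, and Theorem 7 reduces that question to an extremal problem on their codegrees.

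## 9. REFERENCES

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42(4):844–856, 1995.

[2] B. B. Bhattacharya, P. Diaconis, and S. Mukherjee. Universal limit theorems in graph coloring problems with connections to extremal combinatorics. *Ann. Appl. Probab.*, 27(1), 2017.

[3] B. B. Bhattacharya and S. Mukherjee. Monochromatic subgraphs in randomly colored graphons. *European J. Combin.*, 81, 2019.

[4] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20(2):335–402, 1970.

[5] M. Bressan. Efficient and near-optimal algorithms for sampling connected subgraphs. In *STOC*, 2021. Full version: arXiv:2007.12102.

[6] M. Bressan, F. Chierichetti, R. Kumar, S. Leucci, and A. Panconesi. Counting graphlets: Space vs time. In *WSDM*, 2017.

[7] M. Bressan, F. Chierichetti, R. Kumar, S. Leucci, and A. Panconesi. Motif counting beyond five nodes. *TKDD*, 12(4), 2018.

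[8] M. Bressan, S. Leucci, and A. Panconesi. Motivo: Fast motif counting via succinct color coding and adaptive sampling. *PVLDB*, 12(11), 2019. Cited as in arXiv:1906.01599.

[9] M. Bressan, S. Leucci, and A. Panconesi. Faster motif counting via succinct color coding and adaptive sampling. *TKDD*, 15(6), 2021. Cited as in arXiv:2009.03052.

[10] N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM J. Comput.*, 14(1):210–223, 1985.

[11] V. H. de la Peña. A bound on the moment generating function of a sum of dependent variables with an application to simple random sampling without replacement. *Ann. Inst. H. Poincaré Probab. Statist.*, 30(2):197–211, 1994.

[12] F. Götze and H. Sambale. Second order concentration via logarithmic Sobolev inequalities. arXiv:1605.08635.

[13] F. Götze, H. Sambale, and A. Sinulis. Concentration inequalities for bounded functionals via log-Sobolev-type inequalities. arXiv:1812.01092.

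[14] D. L. Hanson and F. T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. *Ann. Math. Statist.*, 42(3):1079–1083, 1971.

[15] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms*, 24(3):234–248, 2004.

[16] S. Kopparty and B. Rossman. The homomorphism domination exponent. *European J. Combin.*, 32(7), 2011.

[17] R. Latała. Tail and moment estimates for some types of chaos. *Studia Math.*, 135(1):39–53, 1999.
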